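# Information design in affine routing games when users compare recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private route recommendations can outperform every public signal, provided that each user sees only her own. We ask how much of this advantage survives if recommendations must remain exactly obedient for a user who sees $k$ of them: her own and those of $k-1$ randomly chosen users. We consider acyclic networks with one origin-destination pair and affine delays, with known slopes and random free-flow delays. On two parallel links we compute the largest relative gain over the best public signal for every $k$; for odd $k$ it is $1/(k+1)^2$. On $n+1$ parallel links the gain is $O(\min\{1,n/k^2\})$, and this order is attained whenever $k\le n^{1/2-\eta}$ or $k\ge n^{1/2+\eta}$, for fixed $\eta>0$. On any fixed network with at least two paths, the largest gain has order $1/k^2$ if the network is series-parallel and order $1/k$ otherwise.

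**Keywords:** Information design, Bayesian routing games, signal leakage.

## I. Introduction

In a routing game, a continuum of users choose paths in a congested network to minimize their own travel times. With affine delays, the resulting equilibrium can cost up to $4/3$ times the system optimum [1]. If the delays depend on a random state that only a planner observes, she can try to reduce this loss by deciding what to tell the users. She may broadcast a public signal, or send each user a private path recommendation that the user is willing to obey.

Private recommendations can do strictly better than public signals [2], [3], and the gap can be as large as the price of anarchy [4]. Cianfanelli, Ambrogio and Como [5] give moment conditions under which private recommendations achieve the system optimum on two parallel links. They also prove that, for independent free-flow delays uniform on $[0,1]$, this happens for all slopes. Their conditions are extended in [6] to networks with injective link-path incidence matrix. For public signals with known slopes, Griesbach et al. [7] prove that full disclosure is always optimal precisely on series-parallel networks.

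The model of [5] assumes that no user learns what another was told. Yet a driver can ask a colleague or carry a second phone. How many recommendations must she see before private signals are worth little more than public ones?

The closest work on this question is by Haghtalab, Qiao and Yang [8], from whom we take the idea of requiring obedience after a given number of leaks. They study finitely many receivers with binary states, binary actions and no externalities, and require obedience only to the recommendation that the sender prefers. They show that, in their model, only public schemes keep both recommendations obedient after two leaks [8, Prop. A.2]. We require obedience to every recommendation, and find that in routing games a gain over public signals remains possible after any number of leaks. To our knowledge, this gain has not been studied before.

We work with acyclic single-commodity networks, affine delays and known slopes. We first show that exact optimality is fragile. For the uniform prior of [5], it survives a second recommendation only if the two slopes are equal, and it never survives a third. We then study the largest relative gain $\Gamma_k$ over the best public signal, taken over all slopes and priors, when users see $k$ recommendations.

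- On two parallel links we find $\Gamma_k$ exactly. The corresponding cost ratios for $k=1,2,3$ are $4/3$, $27/23$ and $16/15$.
- On $n+1$ parallel links, $\Gamma_k\to0$ if $k/\sqrt n\to\infty$, although the user may then see only a vanishing fraction of the links. If $k\le n^{1/2-\eta}$ for a fixed $\eta>0$, the gain stays bounded away from zero.
- On a fixed network with at least two paths, $\Gamma_k$ has order $1/k^2$ if the network is series-parallel and order $1/k$ otherwise.

Both rates are faster than the rate $1/\sqrt k$ at which $k$ samples reveal the flow. The reason is that a user who holds two different recommendations must be indifferent between them. These indifferences turn the planner's problem into one of polynomial approximation.

Section II describes the model and states the problem. Section III treats parallel links, and Section IV general networks. Section V discusses limitations and open questions.

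### A. Notation

We write $x'$ for the transpose of $x$, $\delta^{(i)}$ for the $i$-th unit vector, $\Delta_{\mathcal P}$ for the probability simplex on a finite set $\mathcal P$, and $[x]_+=\max\{x,0\}$. Policies are denoted by $z$, and $\pi$ is the usual constant.

## II. Model and problem formulation

### A. Model

The network is an acyclic directed multigraph $\mathcal G=(\mathcal N,\mathcal E)$ with $m$ links, origin $o$ and destination $d$. Every node and link lies on an $o$-$d$ path. Let $\mathcal P$ be the set of these paths, $A$ the link-path incidence matrix, $B$ the node-link incidence matrix, and $\nu=\delta^{(o)}-\delta^{(d)}$. A *unit flow* is a vector $f\ge0$ with $Bf=\nu$. Equivalently, $f=Az$ for some $z\in\Delta_{\mathcal P}$.

In state $\theta$, link $e$ has delay
$$\tau_e=a_ef_e+b_e(\theta),$$
and path $p$ has cost $c_p=\sum_{e\in p}\tau_e$. The slopes $a_e>0$ are known. The free-flow delays $b_e\ge0$ are integrable, with an arbitrary joint prior. The state may also include random draws made by the planner.

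When $b$ is known, the user equilibrium link flow $w=w(b)$ is unique. All its used paths have the minimum cost $\lambda(b)$, which is also the total travel time. After a public signal $s$, possibly randomized, the users play $w(\mathbb E[b\mid s])$. The costs of full information and of the best public signal are therefore
$$C_{\rm FI}=\mathbb E[\lambda(b)],\qquad C_{\rm pub}=\inf_s\mathbb E\big[\lambda(\mathbb E[b\mid s])\big]\le C_{\rm FI}.$$
The system optimum $f^*(\theta)$ is the unit flow that minimizes $f'\tau$ in state $\theta$.

### B. Problem formulation

As in [5], a policy is a publicly known measurable map $z:\Theta\to\Delta_{\mathcal P}$, where $z_p(\theta)$ is the fraction of users advised to take path $p$. If they obey, the flow is $f=Az$ and the cost is $C(z)=\mathbb E[f'\tau]$. Unless stated otherwise, $\tau$ and $c$ are evaluated at this flow.

A user who also sees the recommendations of $k-1$ randomly chosen users observes $k$ paths. Given $\theta$, these are independent with law $z(\theta)$.

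**Definition 1 ($k$-obedience).** A policy $z$ is *$k$-obedient* if
$$\mathbb E\big[z_{p_1}\cdots z_{p_k}\,(c_{p_1}-c_q)\big]\le0\qquad\forall\,p_1,\dots,p_k,q\in\mathcal P.\tag{1}$$

For $k=1$ this is the obedience constraint of [5]. Summing over $p_k$ shows that $k$-obedience implies $(k-1)$-obedience. Recommending the equilibrium that follows a public signal is $k$-obedient for every $k$.

**Remark 1.** Richer messages do not help a planner who wants the flow to be unaffected by leaks. Bayesian equilibria are the minimizers of a potential that depends only on the link flows [5, Prop. 1]. Suppose that a policy with finitely many messages has the same equilibrium flow whether users see one message or $k$. The original responses then still minimize the potential, so they remain an equilibrium. Recommending these responses is $k$-obedient.

**Problem 1.** Determine
$$\Gamma_k(\mathcal G)=\sup\Big(1-\frac{C(z)}{C_{\rm pub}}\Big),$$
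where the supremum is over all slopes, priors and $k$-obedient policies on $\mathcal G$.

By [1], $0\le\Gamma_k\le1/4$.

### C. Preliminary results

A *test flow of degree $k$* is a polynomial map $u:\Delta_{\mathcal P}\to\mathbb R^{\mathcal E}$ of degree at most $k$ such that $Bu(z)=\nu$ for all $z$, and $u_e(z)=0$ whenever $(Az)_e=0$. The next result says that any test flow can be used to compute the cost of a $k$-obedient policy.

**Proposition 1.** If $z$ is $k$-obedient and $u$ is a test flow of degree $k$, then $C(z)=\mathbb E[u(z)'\tau]$.

*Proof.* For $\alpha\in\mathbb Z_+^{\mathcal P}$ with $|\alpha|=k$, let $P_\alpha(z)=\binom k\alpha z^\alpha$ be the probability that $k$ draws from $z$ have counts $\alpha$. These polynomials sum to one and form a basis of the polynomials of degree at most $k$ on $\Delta_{\mathcal P}$. On a face of the simplex, those that do not vanish identically are linearly independent.

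Write $u=\sum_\alpha P_\alpha u^\alpha$. Then $Bu^\alpha=\nu$. Restricting to the face $(Az)_e=0$ shows that $u^\alpha_e=0$ unless $e$ lies on a path $p$ with $\alpha_p>0$.

Let $y^\alpha=\mathbb E[P_\alpha(z)\tau]$, and let $\phi^\alpha(v)$ be the distance from $o$ to $v$ under the link lengths $y^\alpha$. The product in (1) is symmetric, so every path with $\alpha_p>0$ is shortest under $y^\alpha$. Hence every link $e=(v,v')$ satisfies
$$y^\alpha_e\ge\phi^\alpha(v')-\phi^\alpha(v),\tag{2}$$
with equality if $e$ lies on such a path. It follows that $(u^\alpha)'y^\alpha=\phi^\alpha(d)$, and so
$$\mathbb E[u(z)'\tau]=\sum_\alpha\phi^\alpha(d).\tag{3}$$
The right-hand side does not depend on $u$, and $u(z)=Az$ is a test flow. ∎

To compare with full information, note that every path costs at least $\lambda(b)$ at equilibrium. Thus every unit flow $u$ satisfies
$$\lambda(b)\le\sum_eu_e(a_ew_e+b_e).\tag{4}$$

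**Lemma 1.** Let $u,f$ be unit flows, let $\tau$ be the delays at $f$, and let $R,M\ge0$. If
$$\sum_ea_eu_ew_e\le R,\qquad\sum_ea_eu_ef_e\ge(1-M)R,$$
then $u'\tau\ge(1-M)\lambda(b)$.

*Proof.* We may assume $M\le1$. Then $u'\tau\ge(1-M)(R+u'b)$, and $R+u'b\ge\lambda(b)$ by (4). ∎

We also use two classical facts. First, the Fejér polynomial $H_\ell$, defined for $\ell\ge0$ by
$$H_\ell(\sin^2\varphi)=\frac{\sin^2((\ell+1)\varphi)}{(\ell+1)^2\sin^2\varphi},$$
has degree $\ell$ and satisfies, on $[0,1]$,
$$H_\ell(0)=1,\qquad0\le H_\ell\le1,\qquad xH_\ell(x)\le(\ell+1)^{-2}.\tag{5}$$
Second, for a finite set $T$ of positive numbers and a polynomial $g$ of degree less than $|T|$, Lagrange interpolation gives
$$\sum_{t\in T}\omega_tg(t)=g(0),\qquad\omega_t=\prod_{s\in T\setminus\{t\}}\frac s{s-t}.\tag{6}$$
The weights alternate in sign, starting with a positive weight at the smallest point. They are unchanged when $T$ is rescaled.

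## III. Information design on parallel links

On parallel links we have $f=z$. Moreover,
$$\lambda(b)=\min_{\emptyset\ne S\subseteq\mathcal E}\frac{1+\sum_{e\in S}b_e/a_e}{\sum_{e\in S}1/a_e}$$
is concave in $b$, so $C_{\rm pub}=C_{\rm FI}$, as in [7]. Section III-A considers the system optimum. Sections III-B and III-C address Problem 1 for two links and for many links.

### A. The system optimum

**Proposition 2.** Consider a network of parallel links.

1. For $k\ge3$, $f^*$ is $k$-obedient if and only if $f^*=w(b)$ almost surely.
2. On two links, $f^*$ is $2$-obedient if and only if $\mathbb E[f_1^*f_2^*(b_1-b_2)]=0$.

*Proof.* Write $f=f^*$. Used links minimize the marginal cost $2a_ef_e+b_e$. Hence no unused link is faster than a used one, and on the event $f_if_j>0$,
$$\tau_i-\tau_j=a_jf_j-a_if_i=(b_i-b_j)/2.\tag{7}$$

1) By (1), $3$-obedience gives $\mathbb E[f_if_jf_l(\tau_i-\tau_j)]=0$ for all $i,j,l$. Combining the cases $l=i$ and $l=j$ through (7) yields $\mathbb E[f_if_j(\tau_i-\tau_j)^2]=0$. So all used links have equal delay almost surely, and $f=w(b)$. Conversely, $w(b)$ satisfies (1) state by state.

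2) Let $D=\tau_1-\tau_2$. The constraints are $\mathbb E[f_1f_2D]=0$ and $\mathbb E[f_1^2D]\le0\le\mathbb E[f_2^2D]$. By (7), the equality is the stated condition. If $f_1f_2>0$, then
$$a_1f_1^2D=f_1D(a_2f_2-D)\le a_2f_1f_2D.$$
If $f_1f_2=0$, then $f_1^2D\le0$. Thus the equality implies $\mathbb E[f_1^2D]\le0$, and the other inequality follows by symmetry. ∎

**Remark 2.** Let $b$ be uniform on $[0,1]^2$, so that $f^*$ is $1$-obedient for all slopes [5, Thm. 3]. With $x=b_1-b_2$, the product $f_1^*f_2^*$ is proportional to $[4a_1a_2-x^2+2(a_2-a_1)x]_+$. Pairing $x$ with $-x$ shows that $\mathbb E[f_1^*f_2^*x]$ has the sign of $a_2-a_1$. Hence $f^*$ is $2$-obedient exactly when $a_1=a_2$. It is never $3$-obedient, because by (7) it is not an equilibrium for small $x\ne0$.

### B. Two links

Although optimality is lost, some gain over public signals remains possible for every $k$.

**Theorem 1.** On two parallel links,
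$$\Gamma_k=\frac1{\rho_k(k+1)^2},\qquad\rho_k=\begin{cases}1&k\text{ odd},\\ \cos^2\frac{\pi}{2(k+1)}&k\text{ even}.\end{cases}$$

*Proof.* Let $\varepsilon$ be the claimed value and $F(x)=H_k(\rho_kx)$. By (5) and the choice of $\rho_k$, we have $F(0)=1$ and $F(1)=0$, while $0\le F\le1$ and $xF(x)\le\varepsilon$ on $[0,1]$.

*Upper bound.* Put $\beta=a_1/(a_1+a_2)$ and
$$u_2=\beta\,(1-F(z_2))+(1-\beta)F(z_1),\qquad u_1=1-u_2.$$
This is a nonnegative test flow of degree $k$, and $a_2u_2-a_1u_1=a_2F(z_1)-a_1F(z_2)$. By (4),
$$\lambda(b)-u'\tau\le(z_1-w_1)\big(a_2F(z_1)-a_1F(z_2)\big).\tag{8}$$
If $z_1\ge w_1$, then $0\le z_1-w_1\le z_1w_2$. The right-hand side of (8) is then at most $z_1F(z_1)a_2w_2\le\varepsilon\lambda(b)$. The case $z_2\ge w_2$ is symmetric. Proposition 1 gives $C(z)\ge(1-\varepsilon)C_{\rm FI}$.

*Lower bound.* Fix points $0<x_1<\dots<x_k<1$, with weights $\omega_1,\dots,\omega_k$ as in (6). Take slopes $(\eta,1)$ and the following $k+1$ states, where $D=\tau_1-\tau_2$.

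| State | $z_1$ | $b_1$ | $b_2$ | $D$ |
|---|---|---|---|---|
| odd $j\le k$ | $x_j$ | $1+\eta(1-x_j)$ | $\eta$ | $x_j$ |
| even $j\le k$ | $x_j$ | $\eta(1-x_j)$ | $\eta$ | $x_j-1$ |
| $k+1$ | $1$ | $0$ | $1+\eta$ | $-1$ |

Give state $j\le k$ the mass $\omega_j/((1-x_j)D_j)$, which is positive. Give state $k+1$ enough mass that $\mathbb E[z_1^kD]\le0$. These masses do not depend on $\eta$. We leave them unnormalized, which affects neither (1) nor cost ratios.

By (6), for $0\le i<k$,
$$\mathbb E[z_1^iz_2^{k-i}D]=\sum_{j\le k}\omega_jx_j^i(1-x_j)^{k-1-i}=\begin{cases}1&i=0,\\0&i>0.\end{cases}$$
Hence $z$ is $k$-obedient. Likewise $\mathbb E[z_2D]=1$, so $C(z)=\mathbb E[\tau_1]-1$.

As $\eta\to0$, both $\tau_1$ and $\lambda(b)$ tend to $1$ in the odd states $j\le k$, and to $0$ in the others. Therefore
$$\Gamma_k\ge\frac1W,\qquad W=\sum_{\text{odd }j\le k}\frac{\omega_j}{x_j(1-x_j)}.$$

Now let $x_j\to\rho_k^{-1}\sin^2\frac{j\pi}{2(k+1)}$. The limit points are distinct and lie in $(0,1)$, except that $x_k=1$ when $k$ is even. Thus $W$ is continuous at the limit. There, $x_jF(x_j)=\varepsilon$ for odd $j$, and $x_j$ is a double zero of $F$ for even $j$. Applying (6) to the polynomial $F(x)/(1-x)$, of degree $k-1$, gives $\varepsilon W=1$. ∎

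**Remark 3.** The extremal priors depend on $k$, and for a fixed prior the decay can be much faster. If $w_1,w_2\ge\eta>0$ almost surely, then using $F(x)=(1-x)^k$ in (8) bounds the relative gain by $(1-\eta)^k$.

### C. Many links

**Theorem 2.** On $n+1$ parallel links, with $n\ge1$,
$$\Gamma_k\le\frac{\pi^2n}{(k+1)^2}.$$
Conversely, for every $\eta\in(0,1/2)$ there is a constant $K_\eta>0$ such that
$$\Gamma_k\ge K_\eta\min\{1,n/k^2\}$$
whenever $k\le n^{1/2-\eta}$ or $k\ge n^{1/2+\eta}$.

The test flow used below was suggested by quantum minimum finding [9], viewed through the polynomial method [10]. The proof uses no result from these works.

*Proof.* The lower bound is proved in the Appendix. For the upper bound, fix $z$, $b$ and $q\in(0,1)$. Give each link $e$ an independent exponential clock with mean $a_e$. Let $Q(t)$ be the total $z$-mass of the links whose clocks have rung by time $t$. The *winner* is the link whose ring first brings $Q$ to at least $q$. Let $u^q_e$ be the probability that $e$ wins.

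Let $I(t)$ be the set of links $e$ that have not rung by time $t$ and satisfy $Q(t)<q\le Q(t)+z_e$. These are the links that would win by ringing at time $t$. Clock $e$ has hazard rate $1/a_e$, so
$$a_eu^q_e=\int_0^\infty\mathbb P(e\in I(t))\,dt\le R:=\int_0^\infty\mathbb P(I(t)\ne\emptyset)\,dt<\infty.$$
In particular, $\sum_ea_eu^q_ew_e\le R$.

If $I(t)\ne\emptyset$, then $Q(t)<q$, and each link outside $I(t)$ has mass less than $q$, whether or not it has rung. There are at most $n$ such links, so $I(t)$ has mass at least $1-nq$. Hence $\sum_ea_eu^q_ez_e\ge(1-nq)R$, and Lemma 1 gives
$$(u^q)'\tau\ge(1-nq)\lambda(b).\tag{9}$$

We now average over $q$. Let $r=\lfloor(k+1)/2\rfloor$, let $L$ be the Legendre polynomial of degree $r$ on $[0,1]$, and let $q_0$ be its smallest zero. Let $h$ be the distribution function on $[0,1]$ with density proportional to $(L(q)/(q-q_0))^2$. Then $h$ is a polynomial of degree $2r-1\le k$. Its mean is $q_0$, because $L$ is orthogonal to $L(q)/(q-q_0)$.

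Bruns' inequality [11, Thm. 6.21.2] states that the largest zero of the degree-$r$ Legendre polynomial on $[-1,1]$ is $\cos\vartheta$ with $\vartheta<2\pi/(2r+1)$. Hence $q_0=\sin^2(\vartheta/2)\le\pi^2/(k+1)^2$.

Set $u=\int_0^1u^q\,dh(q)$. If $Q_e$ is the mass of the links that ring before $e$, then
$$u_e(z)=\mathbb E\big[h(Q_e+z_e)-h(Q_e)\big],$$
where the expectation is over the order of the rings. The law of this order does not depend on $z$. So $u$ is a polynomial of degree at most $k$, its entries sum to one, and $u_e=0$ when $z_e=0$. It is therefore a test flow. Proposition 1 and (9) give $C(z)\ge(1-nq_0)C_{\rm FI}$. ∎

## IV. Information design on general networks

A network is *series-parallel* if it is a single link, or the series or parallel composition of two series-parallel networks. This property determines the rate at which private signals lose their advantage.

**Theorem 3.** Let $\mathcal G$ be a network as in Section II-A, with $m$ links and at least two paths, and let $k\ge1$.

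1. If $\mathcal G$ is series-parallel, then
$$\frac1{(k+1)^2}\le\Gamma_k(\mathcal G)\le\frac{m^3}{k^2}.$$
2. Otherwise,
$$\frac1{180\,k}\le\Gamma_k(\mathcal G)\le\frac{m^2}{k}.$$

We prove the upper bounds in Sections IV-A and IV-B, and the lower bounds in Section IV-C.

### A. Upper bound on series-parallel networks

The next lemma records a standard property of electrical flows with resistances $a_e$.

**Lemma 2.** Let $\mathcal G$ be series-parallel, and let $S\subseteq\mathcal E$ contain an $o$-$d$ path. There are a unit flow $u^S$ supported on $S$ and a number $R_S>0$ such that $\sum_{e\in p}a_eu^S_e\le R_S$ for every path $p$, with equality if $p\subseteq S$.

*Proof.* We use induction, the case of one link being immediate. For a series composition, concatenate the two flows and add their constants $R_1,R_2$.

For a parallel composition in which $S$ contains a path of only one component, use the flow and constant of that component. If $S$ contains paths of both, mix their flows with weights $R_2/(R_1+R_2)$ and $R_1/(R_1+R_2)$, and take $R_S=R_1R_2/(R_1+R_2)$. ∎

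*Proof of the upper bound in part 1.* Let $\ell=\lfloor(k-1)/m\rfloor$, so that $\ell+1\ge k/m$. Given $z$ and $f=Az$, form a random set $S$ by drawing one path from $z$ and adding each link $e$ independently with probability $1-H_\ell(f_e)$. The probability of each outcome is a polynomial in $z$ of degree at most $1+m\ell\le k$. Links with $f_e=0$ are never in $S$. Hence the average $u(z)$ of $u^S$ is a test flow of degree $k$.

The paths not contained in $S$ have total $z$-mass at most $M_S=\sum_{e\notin S}f_e$. Decomposing $w$ and $f$ into paths, Lemma 2 shows that Lemma 1 applies to $u^S$ with $R=R_S$ and $M=M_S$. By (5), the average of $M_S$ is at most
$$\sum_ef_eH_\ell(f_e)\le\frac m{(\ell+1)^2}\le\frac{m^3}{k^2}.$$
Proposition 1 gives $C(z)\ge(1-m^3/k^2)C_{\rm FI}$. The claim follows because $C_{\rm pub}\le C_{\rm FI}$. ∎

### B. Upper bound on arbitrary networks

On general networks, full information need not be the best public signal [7]. We therefore build a public signal from the policy itself. The estimate rests on a missing-mass computation in the style of Good [12].

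*Proof of the upper bound in part 2.* We may assume $k>m$, since otherwise the bound exceeds one. Let $z$ be $k$-obedient. The planner draws $k$ independent paths from $z(\theta)$ and announces their union $S\subseteq\mathcal E$.

Fix a value of $S$ with positive probability. Let $\bar f,\bar b,\bar\tau$ denote conditional expectations given $S$, so that $\bar\tau_e=a_e\bar f_e+\bar b_e$. Sum (2) over the counts $\alpha$ whose paths have union $S$, and divide by $\mathbb P(S)$. This gives a node potential $\phi$, with $\phi(o)=0$, whose reduced delays
$$\bar\tau_e-\phi(v')+\phi(v),\qquad e=(v,v'),$$
are nonnegative and vanish on $S$. Every path in $S$ thus has $\bar\tau$-length $L_S=\phi(d)$. By (3), $\mathbb E[L_S]=C(z)$.

*Step 1: the public equilibrium is close to $\bar f$.* Let $w=w(\bar b)$, and let $\hat\tau$ be its delays. Write the circulation $w-\bar f$ as $\sum_it_i\chi_i$, where $t_i>0$ and each $\chi_i\in\{0,\pm1\}^{\mathcal E}$ is a signed cycle whose nonzero entries agree in sign with $w-\bar f$.

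Every link with $\chi_{i,e}=1$ has $w_e>0$, so it lies on a shortest path under $\hat\tau$. Passing to reduced delays for the $\hat\tau$-distances gives $\chi_i'\hat\tau\le0$. Also,
$$\chi_i'(\hat\tau-\bar\tau)=\sum_ea_e\chi_{i,e}(w_e-\bar f_e)>0.$$
Hence $\chi_i'\bar\tau<0$. Some link with $\chi_{i,e}=-1$ therefore has positive reduced $\bar\tau$-delay, and so lies outside $S$.

The cycles that traverse a link $e$ backwards have total weight at most $\bar f_e$. It follows that
$$\|w-\bar f\|_\infty\le\sum_it_i\le\sum_{e\notin S}\bar f_e.$$
Let $D_S=\min_{p\subseteq S}\sum_{e\in p}a_e$. Evaluating $\hat\tau$ on a minimizing path gives $\lambda(\bar b)\le L_S+D_S\sum_{e\notin S}\bar f_e$. Taking expectations,
$$C_{\rm pub}\le C(z)+\mathbb E\Big[D_S\sum_{e\notin S}f_e\Big].\tag{10}$$

*Step 2: bounding the error.* Let $N_e$ be the number of drawn paths that contain $e$. The integer flow $N$ decomposes into at most $m$ paths in $S$, with positive integer multiplicities $n_j$ summing to $k$. By the Cauchy–Schwarz inequality,
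$$\sum_ea_eN_e(N_e-1)\ge D_S\sum_jn_j(n_j-1)\ge D_S\,\frac{k(k-m)}m.$$
For links $e$ and $g$, counting ordered pairs of draws gives
$$\mathbb E\big[N_e(N_e-1)\mathbf 1_{\{g\notin S\}}\mid\theta\big]\le k(k-1)f_e^2(1-f_g)^{k-2}.$$
Since $(k-1)f_g(1-f_g)^{k-2}\le1$, the last term of (10) is at most
$$\frac{m^2}{k-m}\,\mathbb E\Big[\sum_ea_ef_e^2\Big]\le\frac{m^2}{k-m}\,C(z).$$
Thus $1-C(z)/C_{\rm pub}\le m^2/(k-m+m^2)\le m^2/k$. ∎

### C. Lower bounds

The slower rate comes from keeping users off a shortcut that is never recommended. Such a path enters (1) only through inequalities, so it creates no indifference constraints.

The *Wheatstone network* has links $1=(o,v)$, $2=(v,d)$, $3=(o,v')$, $4=(v',d)$ and $5=(v,v')$.

**Lemma 3.** On the Wheatstone network, for every $k$ there are slopes, a three-state prior and a $k$-obedient policy with relative gain at least $1/(180k)$.

*Proof.* Take $a=(2,1,1,2,1)$ and $b=(0,0,3+\beta,0,1+\gamma)$. Let the paths $(1,2)$, $(3,4)$ and $(1,5,4)$ carry flows $1-x-y$, $x$ and $y$, and call their costs $c_1,c_2,c_3$. Then
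$$c_1=3-3x-y,\qquad c_2-c_1=\beta+6x+3y,\qquad c_3-c_1=\gamma+3x+4y.$$
Let $\delta=1/(10k)$. Consider three equally likely states and a policy with $y=0$, as follows.

| $\beta$ | $\gamma$ | $x$ | $c_2-c_1$ | $c_3-c_1$ |
|---|---|---|---|---|
| $5\delta$ | $5\delta$ | $0$ | $5\delta$ | $5\delta$ |
| $-6\delta$ | $-8\delta$ | $\delta$ | $0$ | $-5\delta$ |
| $-24\delta$ | $-19\delta/2$ | $4\delta$ | $0$ | $5\delta/2$ |

In every state $b_3,b_5>0$.

Consider a sample with $j$ recommendations of the second path and $k-j$ of the first. Its likelihood is proportional to $x^j(1-x)^{k-j}$. If $j=0$, the first state is at least as likely as the second, so the first path is optimal. If $j\ge1$, the first two paths tie. The third is no better, because $(1-4\delta)^k\ge3/5$ gives
$$\tfrac52\delta\,(4\delta)^j(1-4\delta)^{k-j}\ge6\delta^{j+1}\ge5\delta\cdot\delta^j(1-\delta)^{k-j}.$$
Hence the policy is $k$-obedient, and $C(z)=\mathbb E[c_1]=3-5\delta$.

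Now consider the equilibrium for any $b$ of the above form with $b_3,b_5>0$. The first path is used, since $x+y=1$ would give $c_1\le2<\min\{c_2,c_3\}$. Thus $\lambda=3-(3x+y)$. If $x>0$, then $c_2=c_1\le c_3$ gives $3x+y\le(\gamma-3\beta)/5$. If $x=0<y$, then $y=-\gamma/4$. In all cases,
$$\lambda\ge3-G(\beta,\gamma),\qquad G=\max\{0,\,-\gamma/4,\,(\gamma-3\beta)/5\}.$$
The function $G$ is convex, and takes the values $0$, $2\delta$ and $25\delta/2$ in the three states. By Jensen's inequality,
$$C_{\rm pub}\ge3-\tfrac{29}6\delta=C(z)+\delta/6.$$
The relative gain is therefore at least $\delta/18$. ∎

*Proof of the lower bounds in Theorem 3.* A network with at least two paths contains a subdivision of two parallel links. An acyclic two-terminal network that is not series-parallel contains a directed subdivision of the Wheatstone network [13], [14]. In either case, join $o$ to the origin of the subdivision by a path, and its destination to $d$ by another. By acyclicity, these two paths are disjoint and meet the subdivision only at its terminals.

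The instances in Theorem 1 and Lemma 3 have finitely many states. Transfer them by splitting each slope and free-flow delay evenly along the subdivided link. Give the links of the joining paths zero free-flow delay and slopes tending to zero. Give every remaining link unit slope and a constant free-flow delay larger than any path cost attainable in the subnetwork.

The remaining links are never attractive under any belief. The joining paths add the same vanishing constant to all path costs in the subnetwork. Hence $k$-obedience is preserved, and so is the relative gain in the limit. ∎

## V. Conclusion

We have measured the advantage of private over public signals when recommendations must withstand comparison, in affine routing games with known slopes. On parallel links, three recommendations already rule out the system optimum unless full information achieves it. The largest remaining gain has order $1/k^2$ on series-parallel networks with at least two paths, and order $1/k$ on networks that are not series-parallel.

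The powers of $m$ in Theorem 3 are not optimized, and Theorem 2 leaves open the exact order when $k=n^{1/2+o(1)}$. The proofs use exact obedience and known slopes. Approximate obedience, random slopes, nonlinear delays and several origin-destination pairs are not covered. Neither is a planner who knows how many messages each user sees and is willing to let users deviate.

## Appendix

### Proof of the lower bound in Theorem 2

We construct a policy under which $n$ links carry small random flows, with delay fluctuations that $k$ recommendations cannot exploit. Interpolating at the squares together with a few extra points is an idea taken from Špalek's dual polynomial [15].

*Step 1: the flow on one link.* Fix an integer $r\ge1+1/(2\eta)$, and let $\kappa=\min\{1,k^2/n\}$. Let $T$ consist of the *small* points $t_i=i\kappa/(2r)$, $1\le i\le r$, and the *large* points $j^2$, $1\le j\le k$. Since $t_i\le\kappa/2\le1/2$, the weights in (6) satisfy
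$$|\omega_{t_i}|=\binom ri\prod_{j=1}^k\Big(1-\frac{t_i}{j^2}\Big)^{-1}\le4\binom ri,$$
$$|\omega_{j^2}|=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\prod_{i=1}^r\frac{t_i}{j^2-t_i}\le2\Big(\frac\kappa{j^2}\Big)^r.$$
The first bound uses $\prod_{j=2}^k(1-j^{-2})\ge1/2$. Hence $V=\sum_t|\omega_t|$ lies in $[1,2^{r+2}]$.

Let $X$ equal $t/(16k^2)$ with probability $|\omega_t|/V$, and let $\sigma(X)$ be the sign of $\omega_t$. Then
$$\delta:=\frac\kappa{32rk^2}\le X\le\frac1{16},\qquad n\delta=\frac{\min\{1,n/k^2\}}{32r}.$$
By (6), every polynomial $g$ of degree at most $k$ satisfies
$$\mathbb E[\sigma(X)g(X)]=g(0)/V.\tag{11}$$
At small points, $nX\le1/32$. At large points, for $1\le s\le r-1$,
$$\mathbb E\big[(nX)^s\mathbf 1_{\{X\text{ large}\}}\big]\le\frac18\Big(\frac n{k^2}\Big)^s\kappa^r\sum_{j\ge1}j^{-2}\le\frac7{32}\Big(\frac n{k^2}\Big)^s\kappa^r.\tag{12}$$
Taking $s=1$ gives $\mathbb E[nX]\le1/4$.

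*Step 2: the instance.* Number the links $0,\dots,n$, with $a_0=1$ and $a_e=n$ for $e\ge1$. The state consists of independent copies $X_1,\dots,X_n$ of $X$. Put $Y=\sum_eX_e$ and $Y_e=Y-X_e$. The policy is
$$z=\begin{cases}(1-Y,X_1,\dots,X_n)&Y\le3/4,\\ \delta^{(0)}&Y>3/4.\end{cases}$$
Define
$$\Lambda=1+n\max_eX_e,\qquad Z_0=0,\qquad Z_e=\frac{n\delta}2\,\sigma(X_e)\mathbf 1_{\{Y_e\le1/2\}}\quad(e\ge1).$$
Set $b_e=\Lambda+Z_e-a_ez_e$ for all $e$. These free-flow delays are nonnegative, and under the policy $\tau_e=\Lambda+Z_e$.

*Step 3: obedience.* Fix $e\ge1$ and a monomial $z^\alpha$ of degree at most $k$. Condition on all $X_i$ with $i\ne e$. If $Y_e>1/2$, then $Z_e=0$. Otherwise $Y\le9/16$ for every value of $X_e$, so $z^\alpha$ is a polynomial in $X_e$ of degree at most $k$. Its value at zero is nonnegative, and vanishes if $\alpha_e>0$. By (11),
$$\mathbb E[z^\alpha Z_e]\ge0,\qquad\text{with equality if }\alpha_e>0.$$
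The same holds trivially for $e=0$. Hence $z$ is $k$-obedient. Taking $z^\alpha=z_e$ also shows that $C(z)=\mathbb E[\Lambda]$.

*Step 4: the full-information cost.* Let $\bar Z=\frac1{2n}\sum_eZ_e$, and define
$$w_0=z_0+\bar Z,\qquad w_e=z_e+\frac{\bar Z-Z_e}n\quad(e\ge1).$$
The entries of $w$ sum to one, and under $w$ every link has delay $\Lambda+\bar Z$.

If $Y>3/4$, all $Z_e$ vanish and $w=z$. Otherwise $|\bar Z|\le n\delta/4\le z_0$, and $|\bar Z-Z_e|/n\le3\delta/4\le z_e$ for $e\ge1$. So $w$ is nonnegative and is the equilibrium. Markov's inequality gives $\mathbb P(Y_e\le1/2)\ge1/2$. By (11),
$$C_{\rm pub}-C(z)=C_{\rm FI}-C(z)=\mathbb E[\bar Z]\ge\frac{n\delta}{8V}.$$

*Step 5: the relative gain.* Since $y\le1+y^s$ for $y\ge0$ and $s\ge1$, (12) gives
$$\mathbb E[\Lambda]\le2+n\,(n/k^2)^s\kappa^r,\qquad1\le s\le r-1.$$
Take $s=r-1$ if $k\ge n^{1/2+\eta}$, and $s=1$ if $k\le n^{1/2-\eta}$. In both cases the last term is at most $n^{1-2\eta(r-1)}\le1$. Hence $C_{\rm pub}=\mathbb E[\Lambda+\bar Z]\le4$, and
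$$\Gamma_k\ge\frac{n\delta}{32V}\ge\frac{\min\{1,n/k^2\}}{r\,2^{r+12}}.\qquad∎$$
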